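# Limits of Finite Semiring Provenance for Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical provenance of a Datalog fact is a sum over possibly infinitely many derivation trees. Bourgaux, Bourhis, Peterfreund and Thomazo proposed finite alternatives, together with properties by which to compare them. We prove a lower bound that applies to a whole class of finite semantics. We add one property to their list: invariance under grounding, renaming, unfolding a fact that is used once, and materializing a non-recursive view. Every semantics that has this property and five of theirs needs $\{+,\times\}$-circuits of size $2^{\Omega(|D|)}$ for its provenance polynomials, already for graph reachability. The bound is unconditional, assumes nothing about degrees, and is optimal up to the constant in the exponent.

We then fix a naturally ordered semiring and ask for circuits that are correct for all annotations in it. The corresponding requirements can be met with polynomial-size circuits exactly when the semiring satisfies an inequality $a^d\sqsubseteq c(1+a+\dots+a^{d-1})$. Otherwise the exponential bound holds. The lower bounds come from a nearly tight trade-off between the size of a circuit and the number of redundant loops it must record.

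## 1 Introduction

Semiring provenance describes how a query answer depends on the annotations of the database facts (Green, Karvounarakis, and Tannen 2007). For Datalog it is a sum over all derivation trees. Recursion can make this sum infinite, so it is undefined on semirings as basic as the natural numbers.

Bourgaux et al. (2022) therefore studied other semantics and compared them through thirteen properties. Three of their semantics are finite on every commutative semiring. Two keep only trees of minimal depth. These have polynomial-size circuits, but setting a variable to zero does not give the provenance after a deletion. The third keeps the non-recursive trees, in which no fact is derived from itself. It has all thirteen properties, but its circuits cannot be built in polynomial time unless $\mathsf P=\mathsf{NP}$.

Other complexity results also concern specific semantics. Polynomial-size circuits exist for the classical one on absorptive semirings (Deutch et al. 2014), and Fan, Koutris, and Roy (2025) studied their depth. On $p$-stable semirings the classical sum converges (Abo Khamis et al. 2022), and does so in polynomially many rounds (Im et al. 2024). Calautti et al. (2024) showed that why-provenance is NP-complete for several classes of trees. The sum over the simple paths of a graph needs exponential monotone circuits (Jerrum and Snir 1982; Jukna 2015). Finite semantics are also being compared for path queries (Marsault and Meyer 2026). These results leave room for a well-behaved finite semantics that obtains small circuits by keeping some of the recursive trees.

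In this paper we show that there is no such semantics, if being well-behaved includes invariance under a few elementary program transformations. We call this the *Rewriting Property*. The all-tree and non-recursive tree semantics both have it. Our circuits use $+$, $\times$ and the constants $0$ and $1$, as in Bourgaux et al. We prove three results.

- **An impossibility theorem.** Suppose that a semantics satisfies Rewriting, Any Semiring, Commutation with Homomorphisms, Deletion, Algebra Consistency and Non-Usable Facts. Then its provenance polynomials for reachability need circuits of size $2^{\Omega(|D|)}$ (Corollary 2). The semantics need not be defined by trees, and its degrees and coefficients are unrestricted.
- **A dichotomy.** Over a fixed naturally ordered semiring, the corresponding requirements can be met with polynomial-size circuits if the semiring is *power-bounded*. If it is not, they force size $2^{\Omega(|D|)}$ (Theorems 2 and 3).
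- **A trade-off that does not use Rewriting.** On suitable $n$-vertex graphs, a circuit that produces all simple paths, produces no useless edge, and never decorates a path with $\tau$ or more disjoint loops at one vertex has size $2^{\Omega(n/\tau)}$ (Theorem 1). This is tight up to a logarithmic factor in the exponent.

The trade-off uses a many-part version of the classical decomposition of monotone circuits (Hyafil 1979; Valiant 1980). This leads to the "mostly set disjointness" problem of Kamath, Price, and Woodruff (2021). We need a bound on a single rectangle under non-uniform weights, and obtain it by extending an induction of Kaibel and Weltge (2015). The upper bound relies on a result of Esparza, Kiefer, and Luttenberger (2007). All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Datalog

A *rule* has a nonempty set of atoms as its body and one atom as its head. Every variable of the head occurs in the body. A *program* $\Sigma$ is a finite set of rules, and is *ground* if it has no variables. A *database* $D$ is a finite set of facts. The *grounding* $\Sigma_D$ consists of all instances of the rules of $\Sigma$ over the constants of $D$.

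A *derivation tree* of a fact $\alpha$ is either a leaf labeled by $\alpha\in D$, or a root labeled by $\alpha$, a rule, and a substitution that sends the head of the rule to $\alpha$. In the second case the root has one child for each body atom, namely a derivation tree of the image of that atom.

The *repetition number* $\mathrm{rep}(T)$ of a tree $T$ is the largest number of nodes on one branch that carry the same fact. The tree is *non-recursive* if $\mathrm{rep}(T)=1$, and *recursive* otherwise.

### 2.2 Annotated Databases

All semirings are commutative and satisfy $0\neq1$. We write $a\sqsubseteq b$ if $a+a'=b$ for some $a'$. A semiring $\mathbb K$ is *naturally ordered* if $\sqsubseteq$ is antisymmetric. In that case every $a\sqsupseteq1$ is nonzero.

An *instance* is a tuple $(\Sigma,D,\mathbb K,\lambda,\alpha)$, where $\lambda$ annotates each fact of $D$ with a nonzero element of $\mathbb K$. The annotation $\Lambda(T)$ of a tree is the product of the annotations of its leaves.

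### 2.3 Provenance Semantics and Circuits

Following Bourgaux et al. (2022), a *provenance semantics* is a partial function $\mathcal P$ that maps instances to elements of their semiring. Its value is $0$ if $\alpha$ is not entailed. On positive semirings, its value is nonzero if $\alpha$ is entailed.

The all-tree semantics $\mathcal P^{\mathtt{AT}}$ sums $\Lambda(T)$ over all derivation trees of $\alpha$, and is defined on $\omega$-continuous semirings. The semantics $\mathcal P^{\mathtt{NRT}}$ sums over the non-recursive trees, and $\mathcal P^{\mathtt{MDT}}$ over the trees of minimal depth. The semantics $\mathcal P^{\mathtt{HMDT}}$ sums over the trees whose subtrees all have minimal depth.

Annotating each $\beta\in D$ with its own variable $x_\beta\in\mathbb N[X]$ gives the *provenance polynomial* of $\alpha$. A monomial *occurs* in a polynomial if its coefficient is nonzero. We use five of the properties of Bourgaux et al.

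- *Any Semiring:* $\mathcal P$ is defined on every commutative semiring.
- *Commutation with Homomorphisms:* applying a semiring homomorphism to the annotations applies it to the provenance.
- *Deletion:* when facts are annotated with variables, removing facts has the same effect as setting their variables to $0$.
- *Algebra Consistency:* a program that expresses a union of conjunctive queries gets the usual relational provenance.
- *Non-Usable Facts:* the provenance of $\alpha$ does not depend on the annotations of facts that occur in no derivation tree of $\alpha$.

A *circuit* has inputs labeled by variables, $0$ or $1$, and binary gates labeled by $+$ or $\times$. Its size is its number of nodes. It *produces* a polynomial in $\mathbb N[X]$.

**Definition 1 (Representation).** A polynomial $Q\in\mathbb N[x_\beta:\beta\in D]$ *represents* $\mathcal P$ on $(\Sigma,D,\alpha)$ over $\mathbb K$ if, for every $\nu:D\to\mathbb K$,
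$$Q(\nu)=\mathcal P(\Sigma,D_\nu,\mathbb K,\nu|_{D_\nu},\alpha),\qquad\text{where } D_\nu=\{\beta\in D\mid\nu(\beta)\ne0\}.$$
A circuit represents $\mathcal P$ if the polynomial it produces does. The semantics is *representable over* $\mathbb K$ if every $(\Sigma,D,\alpha)$ has a representing polynomial.

If $\mathcal P$ has the first three properties above, its provenance polynomials represent it over every semiring. Indeed, Deletion passes from $D$ to $D_\nu$, and Commutation evaluates the remaining variables. Representability thus plays the role of these three properties when the semiring is fixed.

## 3 The Rewriting Property

The Joint and Alternative Use Property of Bourgaux et al. describes what happens when a disjunction of conjunctions is given a name at the top of a program. We ask that such names can also be introduced and removed inside a program.

**Definition 2 (Rewriting steps).** The following steps transform an instance $(\Sigma,D,\mathbb K,\lambda,\alpha)$. In the last three, $\Sigma$ is ground.

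1. *Grounding.* If $\Sigma$ has no constants, replace it by $\Sigma_D$.
2. *Renaming.* Apply an injective map from facts to facts throughout the instance.
3. *Unfolding.* Suppose that $\beta\notin D\cup\{\alpha\}$ occurs in the body of exactly one rule $\phi\wedge\beta\to\gamma$, and that $\gamma\neq\beta$. Let $\psi_1\to\beta,\dots,\psi_k\to\beta$ be all the rules with head $\beta$, where $k\ge0$. Replace these $k+1$ rules by the $k$ rules $\phi\wedge\psi_i\to\gamma$.
4. *Materialization.* Let $\psi_1\to\beta,\dots,\psi_k\to\beta$ be all the rules with head $\beta\notin D$. Suppose that their bodies consist of facts of $D\setminus\{\alpha\}$ that occur in no other rule, and that $a=\sum_i\prod_{\gamma\in\psi_i}\lambda(\gamma)$ is nonzero. Remove these rules and facts, and add $\beta$ to $D$ with annotation $a$.

A step may be taken only if it does not make two rules, or two atoms of one body, coincide.

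The last condition is there because programs and bodies are sets. Like the other side conditions, it weakens the next property, and so strengthens our lower bounds.

**Property 1 (Rewriting).** Instances related by a rewriting step have the same provenance.

For $j\geq1$, let $\mathcal P^{\le j}$ sum $\Lambda(T)$ over the trees with $\mathrm{rep}(T)\le j$. Then $\mathcal P^{\le1}=\mathcal P^{\mathtt{NRT}}$, and $\mathcal P^{\le2}$ is the analogue of the two-acyclic path semantics of Marsault and Meyer (2026).

**Proposition 1.** *$\mathcal P^{\mathtt{AT}}$ satisfies Rewriting. Each $\mathcal P^{\le j}$ satisfies Rewriting and the five properties of Section 2.3.*

The depth-based semantics do not satisfy Rewriting.

**Example 1.** Let $\Sigma=\{A\to\mathsf{goal},\ B\to\mathsf{goal},\ C\to B\}$ and $D=\{A,C\}$. Both $\mathcal P^{\mathtt{MDT}}$ and $\mathcal P^{\mathtt{HMDT}}$ give $\mathsf{goal}$ the provenance $x_A$. After unfolding $B$, they give $x_A+x_C$.

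## 4 The Cost of Avoiding Loops

This section does not use the Rewriting Property. All our lower bounds concern the program
$$\Sigma_{\mathsf{reach}}=\{\,S(x)\to R(x),\quad R(x)\wedge E(x,y)\to R(y)\,\}.$$

A *network* $G$ is a directed graph without self-loops, with a source $s$ and a sink $t\neq s$. Its database $D_G$ contains $S(s)$ and one fact $E(u,v)$ for each edge. The derivation trees of $R(t)$ correspond to the walks from $s$ to $t$. By a *path* we mean such a walk with no repeated vertex. For a set $F$ of edges, we write $x_F=\prod_{e\in F}x_e$.

**Definition 3 (Rose).** A *rose* with $k\ge1$ *petals* consists of a path and $k$ directed cycles through one inner vertex of the path, called the *hub*. Apart from the hub, the cycles share no vertex with each other or with the path.

On a rose, $R(t)$ has exactly one non-recursive tree. Each petal merely derives the fact at the hub from itself.

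**Definition 4.** A polynomial $Q$ in the edge variables of $G$ is *$\tau$-selective* if the following hold.

- **(Q1)** For every path $F$, the monomial $x_F$ occurs in $Q$.
- **(Q2)** If $F$ is the set of edges of a monomial of $Q$, then $F$ contains a path, and each edge of $F$ lies on a walk from $s$ to $t$ within $F$.
- **(Q3)** If $F$ is a rose with at least $\tau$ petals, then $x_F$ does not occur in $Q$.

There is no other constraint on $Q$. In particular, it may contain arbitrarily long walks, and any walk that revisits two different vertices.

**Theorem 1.** *For all $n,\tau\geq1$ there is a network $G_{n,\tau}$, with $3n+2$ vertices and $O(\tau^4n)$ edges, on which every circuit that produces a $\tau$-selective polynomial has size at least*
$$\tfrac14\cdot 2^{\,n/(3080\,\tau)}.$$

The dependence on $\tau$ is nearly optimal.

**Proposition 2.** *Every network with $n$ vertices has a $\tau$-selective polynomial that is produced by a circuit of size $n^{O(\lceil n/\tau\rceil)}$.*

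Theorem 1 already constrains every tree-based semantics that supports deletion, even one that depends on the names of constants. If its circuits are small, it must record an almost linear number of redundant loops.

**Corollary 1.** *Let $\mathcal P$ be defined on $\mathbb N[X]$ and satisfy Deletion. Suppose that every monomial of its provenance polynomials is the annotation of a derivation tree. If these polynomials have polynomial-size circuits for $\Sigma_{\mathsf{reach}}$, then for every large $n$ there is a rose, with at most $n$ vertices and $\Omega(n/\log n)$ petals, whose provenance polynomial contains the product of all its facts.*

## 5 Analysis w.r.t. the Semiring

We now fix a naturally ordered semiring $\mathbb K$. A semantics is *admissible over* $\mathbb K$ if it is representable over $\mathbb K$ and satisfies Algebra Consistency, Non-Usable Facts and Rewriting on instances over $\mathbb K$. By Proposition 1, admissible semantics always exist. Whether one of them has small circuits depends on a single inequality.

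**Definition 5.** $\mathbb K$ is *power-bounded* if there are integers $c,d\ge1$ such that
$$a^d\sqsubseteq c\,(1+a+\dots+a^{d-1})\qquad\text{for all }a\in\mathbb K.$$

**Example 2.** A semiring is $p$-stable if it satisfies $1+\dots+a^{p+1}=1+\dots+a^p$. Such a semiring is power-bounded with $d=p+1$. This covers the absorptive semirings, where $p=0$. Finite semirings and $\times$-idempotent semirings are also power-bounded. The semirings $\mathbb N$, $\mathbb R_{\geq 0}$, $\mathbb N[X]$, $\mathbb B[X]$ and $(\mathbb N\cup\{-\infty\},\max,+)$ are not.

### 5.1 Semirings That Are Not Power-Bounded

Rewriting steps turn every rose into the program
$$\Sigma_{\mathsf{loop}}=\{\,\mathsf{in}\to\mathsf{hub},\quad \mathsf{hub}\wedge\mathsf{loop}\to\mathsf{hub},\quad \mathsf{hub}\wedge\mathsf{out}\to\mathsf{goal}\,\}$$
over the database $D_{\mathsf{loop}}=\{\mathsf{in},\mathsf{loop},\mathsf{out}\}$. The annotation of $\mathsf{loop}$ is the sum of the annotations of the petals. On this one instance, a representable semantics has some finite degree in $x_{\mathsf{loop}}$. That degree then limits the number of petals it can use together in any rose, and Theorem 1 applies.

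**Theorem 2.** *Let $\mathbb K$ be naturally ordered and not power-bounded, and let $\mathcal P$ be admissible over $\mathbb K$. There are databases $D_n$ with $\Theta(n)$ facts such that every circuit representing $\mathcal P$ on $(\Sigma_{\mathsf{reach}},D_n,R(t))$ over $\mathbb K$ has size $2^{\Omega(n)}$. The hidden constants depend on $\mathcal P$ and $\mathbb K$.*

**Corollary 2.** *If $\mathcal P$ satisfies Rewriting and the five properties of Section 2.3, then its provenance polynomials for $\Sigma_{\mathsf{reach}}$ need circuits of size $2^{\Omega(|D|)}$ in the worst case.*

The order of the exponent is optimal. The dynamic program over sets of visited vertices (Held and Karp 1962) gives circuits of size $2^{O(|D|)}$ for $\mathcal P^{\mathtt{NRT}}$ on $\Sigma_{\mathsf{reach}}$.

### 5.2 Power-Bounded Semirings

In a naturally ordered power-bounded semiring, the sequence $1,\ 1+1,\ 1+1+1,\dots$ is eventually constant (Lemma 7). We write $\omega$ for its final value, and define the *saturated semantics* by
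$$\mathcal P^{\mathtt{SAT}}(\Sigma,D,\mathbb K,\lambda,\alpha)=\sum_{T\text{ non-recursive}}\Lambda(T)\ +\sum_{T\text{ recursive}}\omega\,\Lambda(T).$$
The right-hand side stands for the common value of the sums over all sufficiently large finite sets of derivation trees of $\alpha$.

The coefficient $\omega$ is what makes this semantics easy to compute. Since $\omega+1=\omega$, counting a recursive tree once more changes nothing. A circuit therefore never has to check that a tree is non-recursive.

**Theorem 3.** *Let $\mathbb K$ be naturally ordered and power-bounded. Then $\mathcal P^{\mathtt{SAT}}$ is well defined and admissible over $\mathbb K$. For every fixed program, it is represented over $\mathbb K$ by circuits that can be built in time polynomial in $|D|$.*

Theorems 2 and 3 give the dichotomy. A naturally ordered semiring has an admissible semantics with polynomial-size circuits if and only if it is power-bounded. Table 1 summarizes the situation.

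| | $\mathcal P^{\mathtt{AT}}$ | $\mathcal P^{\mathtt{NRT}}$, $\mathcal P^{\le j}$ | $\mathcal P^{\mathtt{MDT}}$, $\mathcal P^{\mathtt{HMDT}}$ | $\mathcal P^{\mathtt{SAT}}$ |
|---|:-:|:-:|:-:|:-:|
| Any Semiring | | ✓ | ✓ | |
| Deletion | ✓ | ✓ | | ✓ |
| Rewriting | ✓ | ✓ | | ✓ |
| Polynomial-size circuits | | | ✓ | ✓ |

*Table 1: The last column is for a fixed naturally ordered power-bounded semiring. By Corollary 2, no semantics with Commutation, Algebra Consistency and Non-Usable Facts has all four marks.*

## 6 Conclusion

The hardness found by Bourgaux et al. is not caused by their choice of non-recursive trees. Every semantics with Rewriting and the five properties of Section 2.3 needs exponential circuits. Among naturally ordered semirings, the power-bounded ones are exactly those on which an admissible semantics can avoid this.

Our lower bounds are for circuits without subtraction or tests, and do not bound the running time of arbitrary algorithms. We leave open whether the hypotheses of Corollary 2 also make multiplicities in $\mathbb N$ hard to compute in general.

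# Appendices

## A Proofs for Section 3

**Lemma 1.** *For every rewriting step there is a map $f$ from the derivation trees of the old instance onto those of the new one. It has finite fibers, preserves repetition numbers, and satisfies $\Lambda(T')=\sum_{f(T)=T'}\Lambda(T)$.*

*Proof.* For renaming, relabel the trees.

For grounding, every substitution in a tree takes its values among the constants of $D$, because $\Sigma$ has none. Since no rules or body atoms coincide, replacing each rule and substitution by the resulting ground rule is a bijection.

For unfolding, a node labeled $\beta$ is neither a leaf nor the root, and its parent uses the rule $\phi\wedge\beta\to\gamma$. Merging every such node with its parent is a bijection that preserves leaves and branches. On a branch, distinct $\beta$-nodes have distinct parents labeled $\gamma$. Removing the $\beta$-nodes therefore leaves the repetition number unchanged.

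For materialization, the removed facts occur only as leaves whose parents are labeled $\beta$. Delete these leaves, so that each $\beta$-node becomes a leaf. A deleted fact occurred only once on its branch, so the repetition number is unchanged. The fiber of $T'$ is obtained by choosing one of $\psi_1,\dots,\psi_k$ at each $\beta$-leaf. Distributivity gives the formula for $\Lambda(T')$. ∎

**Proof of Proposition 1.** For Rewriting, group the trees by their image under $f$.

A tree with $\mathrm{rep}(T)\le j$ has depth at most $j$ times the number of entailed facts. So $\mathcal P^{\le j}$ is a finite sum of products of annotations, which gives Any Semiring and Commutation. Whether a tree is selected depends on that tree alone. Setting variables to $0$ removes exactly the trees that have a deleted fact as a leaf, which gives Deletion. Only leaves of derivation trees contribute, which gives Non-Usable Facts. Finally, all trees of a union of conjunctive queries are non-recursive, and their sum is the relational provenance. ∎

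## B Proofs for Section 4

### B.1 Decomposing a Circuit

A *box* of a polynomial $Q$ is a tuple $(A_1,\dots,A_k)$ of sets of monomials such that every product $\mu_1\cdots\mu_k$ with $\mu_j\in A_j$ occurs in $Q$. The box *covers* these products.

**Lemma 2.** *Let a circuit of size $N$ produce $Q$. Let $\ell,L\ge1$ be integers, and put $r=\lfloor\ell/L\rfloor+1$. The monomials of $Q$ of degree at most $\ell$ are covered by at most $(4N)^r$ boxes whose sets contain only monomials of degree at most $2L$.*

*Proof.* A *parse tree* is obtained by unfolding the circuit from its output, keeping one child of each $+$-gate and both children of each $\times$-gate. We discard those with a leaf $0$. There is no cancellation, so the monomials of $Q$ are exactly the products of the leaves of parse trees.

We also allow *holes*, which are leaves labeled by gates. The *weight* of a tree is its number of variable leaves and holes.

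Start with a parse tree of weight at most $\ell$. While the weight exceeds $2L$, choose a lowest node whose subtree has weight greater than $L$. That subtree has weight at most $2L$. Cut it off, and leave a hole labeled by its root gate. Each cut lowers the weight by at least $L$. We end with at most $r$ pieces, each of weight at most $2L$.

Record the ordered tree formed by the pieces, labeling each piece by its root gate. There are at most $\sum_{k\le r}4^{k-1}N^k\le(4N)^r$ records.

Given a record with $k$ pieces, consider the partial parse trees with the root gate and the list of hole gates prescribed for piece $j$. Let $A_j$ consist of their monomials of degree at most $2L$. Any choice of one such tree for each $j$ glues into a parse tree. Hence $(A_1,\dots,A_k)$ is a box, and it covers every monomial that gave rise to this record. ∎

### B.2 A Rectangle Bound

Let $\Pi=\Pi_1\sqcup\dots\sqcup\Pi_m$ be a finite set whose elements have colors in $\{1,\dots,k\}$. For $Z\subseteq\Pi$, let $Z[j]$ be its part of color $j$.

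A *rectangle* is a family of the form $\mathcal R=\{Z\subseteq\Pi\mid Z[j]\in\mathcal R_j\text{ for all }j\}$. A set $Z$ is *bad* if it meets one $\Pi_v$ in more than $\tau$ elements and each of the others in at most one.

Let $w$ be a probability distribution on each $\Pi_v$. Draw a random set $Z$ as follows. Independently for each $v$, take no element of $\Pi_v$ with probability $1/2$, and take just $\pi\in\Pi_v$ with probability $w(\pi)/2$. Let $h_v$ be the largest $w$-weight of a subset of $\Pi_v$ that uses at most $\tau$ colors.

**Lemma 3.** *If a rectangle $\mathcal R$ contains no bad set, then*
$$\Pr[Z\in\mathcal R]\le\prod_{v=1}^m\frac{1+h_v}{2}.$$

*Proof.* We use induction on $m$. The case $m=0$ is trivial.

Put $\Pi'=\Pi\setminus\Pi_m$, and let $\mathcal R^0=\{Y\subseteq\Pi'\mid Y\in\mathcal R\}$. For each color $j$, let
$$\mathcal R^j=\mathcal R^0\cup\{Y\subseteq\Pi'\mid Y\cup\{\pi\}\in\mathcal R\text{ for some }\pi\in\Pi_m\text{ of color }j\}.$$
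These families are rectangles over $\Pi'$, since $\mathcal R^j$ differs from $\mathcal R^0$ only in the condition on $Y[j]$. They contain no bad set, since a bad subset of $\Pi'$ stays bad when at most one element of $\Pi_m$ is added.

Let $w_j$ be the weight of color $j$ in $\Pi_m$, so that $\sum_jw_j=1$. Fix a possible value $Y$ of $Z\cap\Pi'$. We claim that
$$\Pr[Z\in\mathcal R\mid Z\cap\Pi'=Y]\ \le\ \frac{h_m}{2}\,\mathbf 1[Y\in\mathcal R^0]+\sum_{j}\frac{w_j}{2}\,\mathbf 1[Y\in\mathcal R^j].\tag{1}$$

Suppose that $Y\notin\mathcal R^0$. Then $Z\in\mathcal R$ requires drawing an element of $\Pi_m$ of some color $j$ with $Y\in\mathcal R^j$. This gives (1).

Suppose that $Y\in\mathcal R^0$. The right-hand side of (1) is then $(1+h_m)/2$. The elements $\pi\in\Pi_m$ with $Y\cup\{\pi\}\in\mathcal R$ use at most $\tau$ colors. Otherwise we could add $\tau+1$ of them, with distinct colors, to $Y$. The result would be bad, and would lie in $\mathcal R$ because membership is tested color by color. So the left-hand side is at most $1/2+h_m/2$.

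Now average (1) over $Y$, and apply the induction hypothesis to $\mathcal R^0$ and to each $\mathcal R^j$. The coefficients in (1) sum to $(1+h_m)/2$, which proves the lemma. ∎

### B.3 The Network

We need a symmetric doubly stochastic $n\times n$ matrix $M$, with $O(\tau^2)$ nonzero entries in each row, such that
$$\|Mz\|^2\le\frac{\|z\|^2}{32\tau}\qquad\text{whenever }\textstyle\sum_iz_i=0.$$

For every large $n$ there is a $16$-regular multigraph on $n$ vertices whose eigenvalues, other than the largest, have absolute value at most $8$ (Friedman 2008). Let $p$ be least with $4^p\ge32\tau$, and take the $p$-th power of its normalized adjacency matrix. Each row has at most $16^p=O(\tau^2)$ nonzero entries. For the finitely many remaining $n$, take all entries equal to $1/n$.

Write $M(v,I)=\sum_{i\in I}M_{v,i}$. Splitting the indicator vector of $I$ into a constant part and a part with sum zero gives
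$$\sum_vM(v,I)^2\le\frac{|I|^2}{n}+\frac{|I|}{32\tau}.\tag{2}$$

The vertices of $G_{n,\tau}$ are $s$, $t$, the vertices of $n$ *layers* $V_1,\dots,V_n$ of two vertices each, and $n$ *cells* $1,\dots,n$. Put $V_{n+1}=\{t\}$. Cell $v$ *belongs to slot* $i$ if $M_{v,i}>0$. The edges are as follows.

- There is an edge from $s$ to each vertex of $V_1$.
- There is an edge from each vertex of $V_i$ to each cell of slot $i$ and to each vertex of $V_{i+1}$.
- There is an edge from each cell of slot $i$ to each larger cell of slot $i$ and to each vertex of $V_{i+1}$.

Each slot has $O(\tau^2)$ cells, so there are $O(\tau^4n)$ edges.

A *position* is either a *layer position* $(i,0)$ or a *cell position* $(i,v)$, where $v$ belongs to slot $i$. Positions are ordered lexicographically.

Choose $y\in V_1\times\dots\times V_n$ and a set $Z$ of cell positions. They determine a walk $W(y,Z)$ from $s$ to $t$. It goes through the positions in order, visiting $y_i$ at $(i,0)$ and $v$ at each $(i,v)\in Z$. We use two facts about this walk.

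- If every cell appears at most once in $Z$, the walk is a path with at most $2n+1\le3n$ edges.
- If one cell appears $k+1\ge2$ times and every other cell at most once, the walk traverses a rose with $k$ petals and uses each of its edges once. Indeed, all other vertices are visited at most once, and two visits of the repeated cell are separated by a layer vertex.

The *random path* is $W(y,Z)$, where $y$ is uniform and the cells choose independently. Cell $v$ is absent with probability $1/2$, and takes position $(i,v)$ with probability $M_{v,i}/2$.

**Lemma 4.** *Let $Q$ be $\tau$-selective on $G_{n,\tau}$. Let $(A_1,\dots,A_k)$ be a box of $Q$ whose sets contain only monomials of degree at most $n/(32\tau)$. Then the box covers the monomial of the random path with probability at most $2^{-n/8}$.*

*Proof.* We may assume that the box covers some path. A *factorization* is a tuple $\mu\in A_1\times\dots\times A_k$ whose product is the monomial of a path. It colors the edges of that path, giving color $j$ to the edges in $\mu_j$. A *switch* is a triple $(u,i,j)$ with $i\ne j$ such that the path enters $u$ in color $i$ and leaves it in color $j$.

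*Step 1: all factorizations have the same switches and the same first color.* Let $\mu$ and $\mu'$ be factorizations, and let $(u,i,j)$ be a switch of $\mu$.

Replace $\mu_i$ by $\mu'_i$. The product is a monomial of $Q$ that still has an edge leaving $u$. By (Q2) it has an edge entering $u$, and this edge can only be in $\mu'_i$. Replacing $\mu_j$ instead shows that $\mu'_j$ has an edge leaving $u$. So $(u,i,j)$ is a switch of $\mu'$.

Similarly, let $j_0$ be the color of the first edge under $\mu$. After replacing $\mu_{j_0}$ by $\mu'_{j_0}$, the product must still have an edge leaving $s$. So the first edge also has color $j_0$ under $\mu'$.

Let $J$ be the set of vertices at which switches occur. Every covered path contains $J$, and the random path does so with probability at most $2^{-|J|}$. This proves the lemma if $|J|\ge n/8$. From now on, assume that $|J|<n/8$.

*Step 2: a rectangle.* Condition on $y$ and on the choices of the cells in $J$. It suffices to bound the conditional probability. We may assume that some path consistent with these choices is covered. Every vertex of $J$ then has a fixed position.

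Give each position the outgoing color of the last switch at or before it, or $j_0$ if there is none. By Step 1, every factorization of a consistent path follows the same coloring rule: the first edge has color $j_0$, and every other edge has the color of the position it leaves.

Call the cells outside $J$ *free*. For a free cell $v$, let $\Pi_v$ be its set of positions, with weights $w(i,v)=M_{v,i}$. For any set $Z$ of positions of free cells, form the walk given by $Z$ and the fixed choices, and color its edges by the rule above.

The vertices of $J$ cut this walk into monochromatic segments with fixed endpoints. Each segment is determined by the elements of $Z$ between its endpoints, and these elements have the color of the segment. So the product of the edges of color $j$ depends only on $Z[j]$. Call this monomial $m_j(Z[j])$. Then
$$\mathcal R=\{Z\mid m_j(Z[j])\in A_j\text{ for all }j\}$$
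is a rectangle. It contains $Z$ whenever $Z$ gives a covered path.

For every $Z\in\mathcal R$, the monomial of the corresponding walk occurs in $Q$, by the definition of a box. A bad $Z$ would give a rose with at least $\tau$ petals. By (Q3), $\mathcal R$ therefore contains no bad set.

*Step 3: bounding the weights $h_v$.* Let $I_j$ be the set of slots $i$ such that $(i,0)$ has color $j$. These sets partition the $n$ slots. In a factorization of a consistent path, the edges leaving $y_i$ for $i\in I_j$ all lie in $\mu_j$. Hence $|I_j|\le n/(32\tau)$. By (2),
$$\sum_v\sum_jM(v,I_j)^2\le\sum_j\Big(\frac{|I_j|^2}{n}+\frac{|I_j|}{32\tau}\Big)\le\frac{n}{16\tau}.$$

Let $U$ be the set of slots chosen by the cells of $J$, so that $|U|<n/8$. For $i\notin U$, all positions of slot $i$ have the color of $(i,0)$. By the Cauchy–Schwarz inequality, each free cell satisfies
$$h_v\le M(v,U)+\Big(\tau\sum_jM(v,I_j)^2\Big)^{1/2}.$$
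We have $\sum_vM(v,U)=|U|$, since $M$ is doubly stochastic. A second use of Cauchy–Schwarz gives
$$\sum_{v\text{ free}}h_v\le\frac n8+\Big(n\tau\cdot\frac{n}{16\tau}\Big)^{1/2}=\frac{3n}{8}.$$

There are more than $7n/8$ free cells, and the conditioning does not affect their choices. By Lemma 3, the conditional probability is at most
$$\prod_{v\text{ free}}\Big(1-\frac{1-h_v}{2}\Big)\le\exp\Big(-\frac12\Big(\frac{7n}8-\frac{3n}8\Big)\Big)=e^{-n/4}\le2^{-n/8}.\qquad∎$$

### B.4 Proofs of the Results

**Proof of Theorem 1.** If $n<64\tau$, the claimed bound is less than $1$. Otherwise put $L=\lfloor n/(64\tau)\rfloor$, so that $L\ge n/(128\tau)$. Apply Lemma 2 with $\ell=3n$ to a circuit of size $N$. Here $r\le385\tau$ and $2L\le n/(32\tau)$.

By (Q1), the boxes cover every value of the random path. Lemma 4 therefore gives $1\le(4N)^{385\tau}\,2^{-n/8}$. This is the claimed bound. ∎

**Proof of Proposition 2.** Put $b=\lceil n/\tau\rceil$. Consider the walks from $s$ to $t$ whose vertex sequence has length at most $n$. Cut each sequence into consecutive blocks of length $b$, the last possibly shorter. Keep the walks in which no block repeats a vertex, and let $Q$ be the sum of their monomials.

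Conditions (Q1) and (Q2) are immediate. There are at most $\tau$ blocks, so a kept walk visits no vertex more than $\tau$ times. A walk around $\tau$ or more petals visits the hub more often than that, which gives (Q3).

Finally, $Q$ is produced by a dynamic program whose state is the length of the walk so far and the contents of the current block. There are $n^{O(b)}$ states. ∎

**Proof of Corollary 1.** Put $n'=\lfloor(n-2)/3\rfloor$ and $\tau=\lfloor\delta n'/\log n'\rfloor$, for a constant $\delta>0$ chosen below. Let $Q$ be the provenance polynomial of $R(t)$ on $G_{n',\tau}$, with $x_{S(s)}$ set to $1$.

Its monomials come from walks, so (Q2) holds. By Deletion, the restriction of $Q$ to a path $F$ is the provenance on $F$. This is nonzero because $\mathbb N[X]$ is positive, and $F$ has only one derivation tree. So (Q1) holds.

The database has $O(n^2)$ facts, so $Q$ has a circuit of size $n^{O(1)}$, with an exponent independent of $\delta$. For small enough $\delta$ and large $n$, Theorem 1 shows that (Q3) fails. Thus $x_F$ occurs in $Q$ for a rose $F$ with at least $\tau$ petals. By Deletion, $x_{S(s)}x_F$ occurs in the provenance polynomial on $D_F$. ∎

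## C Proofs for Section 5

### C.1 Semirings That Are Not Power-Bounded

**Lemma 5.** *Let $\mathbb K$ be naturally ordered and not power-bounded. If $p,q\in\mathbb N[z]$ define the same function on $\mathbb K$, then they have the same degree.*

*Proof.* A nonzero polynomial has a value $\sqsupseteq1$ at $z=1$. So if one of $p,q$ is zero, both are. Otherwise, suppose that $d=\deg p>\deg q$, and let $c$ be the largest coefficient of $q$. For every $a\in\mathbb K$,
$$a^d\sqsubseteq p(a)=q(a)\sqsubseteq c(1+\dots+a^{d-1}).$$
This contradicts the hypothesis on $\mathbb K$. ∎

For a set $\psi$ of database facts, write $\lambda(\psi)$ for the product of their annotations.

**Lemma 6.** *Let $\mathbb K$ be naturally ordered, and let $\mathcal P$ be admissible over $\mathbb K$. Let $F$ be a path or a rose, with all annotations $\sqsupseteq1$. Put $P=\mathcal P(\Sigma_{\mathsf{reach}},D_F,\mathbb K,\lambda,R(t))$.*

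1. *If $F$ is a path, then $P=\lambda(D_F)$.*
2. *Let $F$ be a rose with hub $v$, whose petals have the sets of facts $\psi_1,\dots,\psi_k$. Let $\psi_{\mathsf{in}}$ consist of $S(s)$ and the facts of the path before $v$, and let $\psi_{\mathsf{out}}$ consist of the facts of the path after $v$. Then $P=\mathcal P(\Sigma_{\mathsf{loop}},D_{\mathsf{loop}},\mathbb K,\lambda',\mathsf{goal})$, where*
$$\lambda'(\mathsf{in})=\lambda(\psi_{\mathsf{in}}),\qquad\lambda'(\mathsf{loop})=\sum_{i=1}^k\lambda(\psi_i),\qquad\lambda'(\mathsf{out})=\lambda(\psi_{\mathsf{out}}).$$

*Proof.* Ground the program. Each $S$-fact or $E$-fact of the grounding that is not in $D_F$ occurs in exactly one body and in no head. Unfolding it deletes the rule that contains it. What remains is $S(s)\to R(s)$ and one rule for each edge of $F$.

Every vertex $u$ other than $t$ and the hub has exactly one outgoing edge. So $R(u)$ occurs in exactly one body. Unfold these facts one after another. At each stage, the rule that uses $R(u)$ has head $R(u')$, where $u'$ is the next remaining vertex. We have $u'\neq u$, because every cycle passes through the hub. No rules or body atoms coincide, because each database fact stays in exactly one rule and each rule contains a database fact.

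If $F$ is a path, we are left with one rule, with body $D_F$ and head $R(t)$. Rename $R(t)$ to $\mathsf{goal}$ and apply Algebra Consistency.

If $F$ is a rose, we are left with
$$\psi_{\mathsf{in}}\to R(v),\qquad R(v)\wedge\psi_i\to R(v)\quad(1\le i\le k),\qquad R(v)\wedge\psi_{\mathsf{out}}\to R(t).$$
Rename $R(v)$ to $\mathsf{hub}$ and $R(t)$ to $\mathsf{goal}$. The same program results from unfolding $\mathsf{in}$, $\mathsf{loop}$ and $\mathsf{out}$ in
$$\Sigma'=\Sigma_{\mathsf{loop}}\cup\{\psi_{\mathsf{in}}\to\mathsf{in},\ \psi_{\mathsf{out}}\to\mathsf{out}\}\cup\{\psi_i\to\mathsf{loop}\mid1\le i\le k\}.$$
So $P$ is the provenance of $\mathsf{goal}$ under $\Sigma'$ and $D_F$. Now materialize these three facts in $\Sigma'$. Their annotations are $\sqsupseteq1$, hence nonzero, and we obtain the stated instance. ∎

**Proof of Theorem 2.** Choose a polynomial that represents $\mathcal P$ on $(\Sigma_{\mathsf{loop}},D_{\mathsf{loop}},\mathsf{goal})$. Set $x_{\mathsf{in}}=x_{\mathsf{out}}=1$ and $x_{\mathsf{loop}}=z$ to obtain $f\in\mathbb N[z]$. Fix a positive integer $\tau>\deg f$.

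Let $D_n$ be the database of $G_{n,\tau}$. It has $\Theta(n)$ facts, since $\tau$ is fixed. Take any circuit that represents $\mathcal P$ on $(\Sigma_{\mathsf{reach}},D_n,R(t))$. Replace the input $x_{S(s)}$ by $1$, and let $Q$ be the polynomial produced. By Theorem 1, it suffices to show that $Q$ is $\tau$-selective.

For a set $F$ of edges, let $Q_F$ be $Q$ with all variables outside $F$ set to $0$. By Definition 1, $Q_F$ computes the provenance on $D_F$ when $S(s)$ has annotation $1$.

*(Q2).* Let $F$ be the set of edges of a monomial of $Q$. Then $Q_F(1,\dots,1)\sqsupseteq1$ is nonzero. So $R(t)$ is entailed by $D_F$, and $F$ contains a path.

Suppose that $e\in F$ lies on no walk from $s$ to $t$ within $F$. Substitute $1+z$ for $x_e$ in $Q_F$, and $1$ for the other variables. The result $p(z)$ has degree at least $1$. By Non-Usable Facts, $p$ agrees on $\mathbb K$ with the constant polynomial $p(0)$. This contradicts Lemma 5.

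*(Q1).* Let $F$ be a path. By (Q2), every monomial of $Q_F$ is divisible by $x_F$. By Lemma 6, $Q_F(1+z,\dots,1+z)$ agrees on $\mathbb K$ with $(1+z)^{|F|}$. By Lemma 5, $Q_F$ has total degree $|F|$. So $x_F$ occurs in $Q$.

*(Q3).* Let $F$ be a rose with $k\geq\tau$ petals. In $Q_F$, substitute $1+z$ for one edge of each petal and $1$ for all other edges. By Lemma 6, the result agrees on $\mathbb K$ with $f(k(1+z))$. By Lemma 5, its degree is less than $\tau$. If $x_F$ occurred in $Q$, this degree would be at least $k$. ∎

**Proof of Corollary 2.** By the remark after Definition 1, the provenance polynomials of $\mathcal P$ represent it over $\mathbb N$. So $\mathcal P$ is admissible over $\mathbb N$. This semiring is naturally ordered and not power-bounded, and Theorem 2 applies. ∎

### C.2 Power-Bounded Semirings

In this subsection, $\mathbb K$ is naturally ordered and power-bounded with constants $c$ and $d$. We write $a^{<d}=1+a+\dots+a^{d-1}$.

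**Lemma 7.** *All sufficiently large integers have the same value $\omega$ in $\mathbb K$. Moreover, $a^i\sqsubseteq\omega\,a^{<d}$ for all $a\in\mathbb K$ and $i\ge0$.*

*Proof.* Choose a positive integer $m$ such that $m^d>b$ in $\mathbb N$, where $b=c\,m^{<d}$. In $\mathbb K$ we have $b\sqsubseteq b+1\sqsubseteq m^d\sqsubseteq b$. Hence $b+1=b$, and all integers from $b$ on have the same value $\omega$. In particular, $\omega^2=\omega$ and $j\omega=\omega$ for every integer $j\ge1$.

The second claim is clear for $i=0$. If it holds for $i$, then
$$a^{i+1}\sqsubseteq\omega(a+\dots+a^d)\sqsubseteq\omega(1+c)\,a^{<d}=\omega\,a^{<d}.\qquad∎$$

Let $\mathcal L$ be a possibly infinite set of monomials. An *envelope* of $\mathcal L$ is a polynomial $q\in\mathbb N[X]$ with two properties. All monomials of $q$ belong to $\mathcal L$. For every $\mu\in\mathcal L$ and every $\nu:X\to\mathbb K$, we have $\mu(\nu)\sqsubseteq\omega\,q(\nu)$.

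**Lemma 8.** *Given a context-free grammar over $X$, one can build in polynomial time a circuit that produces an envelope of the set of monomials the grammar generates.*

*Proof.* The polynomials $0$, $1$ and $x$ are envelopes of $\emptyset$, $\{1\}$ and $\{x\}$. Let $q$ and $q'$ be envelopes of $\mathcal L$ and $\mathcal L'$. Then $q+q'$ is an envelope of $\mathcal L\cup\mathcal L'$. Since $\omega^2=\omega$, the product $qq'$ is an envelope of $\mathcal L\mathcal L'$.

The polynomial $q^{<d}$ is an envelope of the set $\mathcal L^*$ of all finite products of members of $\mathcal L$. Indeed, under any valuation, a product of $i$ members is $\sqsubseteq\omega q^i\sqsubseteq\omega q^{<d}$, by Lemma 7.

It thus suffices to compute the generated set with polynomially many unions, products and stars. We recall the construction behind Newton iteration. View a derivation of the grammar as a tree whose nodes are productions. A leaf has *dimension* $0$. If the largest dimension among the children of a node is $i$, the node has dimension $i$ when exactly one child attains it, and $i+1$ otherwise.

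We use the following result (Esparza, Kiefer, and Luttenberger 2007; see Luttenberger and Schlund 2011, Lemma 4.1). In a grammar with $N$ nonterminals, every tree can be replaced by one with the same root nonterminal, the same multiset of terminals, and dimension at most $N$.

Let $\mathcal L_Y^i$ be the set of monomials of the trees of dimension at most $i$ for the nonterminal $Y$, and put $\mathcal L_Y^{-1}=\emptyset$. An inner node has dimension at most $i$ exactly when one child has dimension at most $i$ and all the others have dimension at most $i-1$. So $(\mathcal L^i_Y)_Y$ is the least solution of a linear system, whose coefficients are polynomial-size expressions in the sets $\mathcal L_Y^{i-1}$. Kleene's elimination algorithm solves this system with $O(N^3)$ unions, products and stars. Doing so for $i=0,\dots,N$ computes the generated set. ∎

**Proof of Theorem 3.** Fix $\Sigma$, $D$ and $\alpha$. Let $N$ be the number of facts over the predicates and constants of $\Sigma$ and $D$. For a fixed program, $N$ and the number of rule instances are polynomial in $|D|$. If $\alpha$ is not one of these $N$ facts, it has no derivation tree and the circuit $0$ suffices.

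*A grammar for the recursive trees.* We use nonterminals $A_\beta$, $A_\beta^\gamma$ and $Z_\beta$, where $\beta$ and $\gamma$ range over these facts. The productions are the following.

- $A_\beta\to x_\beta$ for each $\beta\in D$, and $A_\beta^\beta\to A_\beta$ for each $\beta$.
- $A_\beta\to A_{\beta_1}\cdots A_{\beta_k}$ for each rule instance with head $\beta$, where $\beta_1,\dots,\beta_k$ lists the images of the body atoms.
- For each such instance, each $i$ and each $\gamma$,
$$A_\beta^\gamma\to A^\gamma_{\beta_i}\prod_{j\ne i}A_{\beta_j},\qquad Z_\beta\to A^\beta_{\beta_i}\prod_{j\ne i}A_{\beta_j},\qquad Z_\beta\to Z_{\beta_i}\prod_{j\ne i}A_{\beta_j}.$$

By induction, $A_\beta$ generates the monomials of all trees of $\beta$, and $A_\beta^\gamma$ those of the trees of $\beta$ that contain a node labeled $\gamma$. A tree is recursive exactly when its root fact reappears below the root or one of its immediate subtrees is recursive. So $Z_\alpha$ generates exactly the monomials of the recursive trees of $\alpha$. Let $q$ be the envelope given by Lemma 8.

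*The sum is well defined.* Fix any $\nu:D\to\mathbb K$, and evaluate all polynomials and tree annotations at $\nu$. Let $\mathcal T$ be a finite set of recursive trees that contains a tree for each monomial of $q$.

Since $\omega$ absorbs the coefficients of $q$, we have $\omega q\sqsubseteq\sum_{T\in\mathcal T}\omega\Lambda(T)$. The reverse inequality holds because $q$ is an envelope. So the two sides are equal, and the sum that defines $\mathcal P^{\mathtt{SAT}}$ is eventually constant, with value
$$\sum_{T\text{ non-recursive}}\Lambda(T)+\omega q.\tag{3}$$
A tree with a leaf outside $D_\nu$ contributes $0$, and the other trees are exactly the trees over $D_\nu$. So (3) represents $\mathcal P^{\mathtt{SAT}}$ in the sense of Definition 1.

*The circuit.* Let $Q_N$ be the sum of the monomials of all trees of $\alpha$ of depth at most $N$. Unrolling $N$ rounds of naive evaluation gives a polynomial-size circuit for $Q_N$. This sum contains every non-recursive tree exactly once. Each recursive tree $T$ in it is absorbed by $\omega q$, since
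$$\omega q\sqsubseteq\Lambda(T)+\omega q\sqsubseteq\omega q+\omega q=\omega q.$$
Hence (3) equals $Q_N+\omega q$. As $\omega$ is the value of a fixed integer, a circuit for this polynomial can be built in polynomial time.

*Admissibility.* The sum is $0$ if $\alpha$ has no tree. It is nonzero if $\alpha$ has a tree and $\mathbb K$ is positive. So $\mathcal P^{\mathtt{SAT}}$ is a provenance semantics, and we have shown that it is representable.

A union of conjunctive queries has no recursive tree, which gives Algebra Consistency. Only annotations of leaves of derivation trees enter the sum, which gives Non-Usable Facts.

For Rewriting, take the map $f$ of Lemma 1. Choose a finite set of trees of the new instance, large enough that both it and its preimage attain the respective eventual sums. The coefficient of a tree depends only on its repetition number, which $f$ preserves. By Lemma 1, the two sums are equal. ∎
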